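# How many iterations does structure adaptive dimension reduction need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure adaptive method of Hristache, Juditsky, Polzehl and Spokoiny estimates the index space of a multi-index model at the rate $n^{-1/2}$ in about $2\log n$ iterations. We determine how many iterations are necessary in any fixed dimension $d\ge4$ under their assumptions: Gaussian errors, a twice differentiable link, and a deterministic design that is regular in their default windows. We consider all procedures that evaluate, at each step, a fixed number of adaptively chosen polynomials of fixed degree in the responses. We find the best rate after $k$ steps and show that it equals $n^{-1/2}$ if and only if
$$k\ \ge\ 1+\left\lceil\frac{\log((d+1)/4)}{\log(2-3/d)}\right\rceil .$$
The lower bound concerns the worst design and uses no computational hypothesis. The regularity constant of that design depends on $k$ and on the number and degree of the polynomials, but not on $n$.

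*Key words and phrases.* Multi-index model, index space, structural adaptation, lower bound, round elimination.

## 1. Introduction

Consider the regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with nonrandom design points $X_i\in[-1,1]^d$. In a multi-index model,
$$f(x)=f(\Pi^*x),\tag{1.2}$$
where $\Pi^*$ is the orthogonal projector onto an unknown *index space* $\mathscr I$ of known dimension $m<d$. The aim is to estimate $\Pi^*$. Throughout, $d\ge4$ is fixed.

Hristache, Juditsky, Polzehl and Spokoiny [(2001); henceforth HJPS] start from an average derivative estimate, whose guaranteed accuracy is only $n^{-1/d}$. They use it to reshape the smoothing windows and then repeat the computation. For $m\le3$, the accuracy after about $2\log n$ iterations is $n^{-1/2}$.

This rate cannot be improved. The attraction of the method, however, is that it is direct: each iteration reads the responses through a fixed number of linear statistics. One may therefore ask whether better statistics would make the iterations unnecessary.

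We answer this question for all procedures that compute, at each of $k$ steps, a fixed number of polynomials of fixed degree in $Y_1,\dots,Y_n$. The polynomials may depend arbitrarily on the design and on the earlier steps, and their values are observed exactly. Under the assumptions of HJPS with their default windows, the best rate that can be guaranteed for all values of the constants in those assumptions is $n^{-a_k}$, where
$$a_k=\min\Bigl\{b_k,\ b_{k-1}+\frac14,\ \frac12\Bigr\},\qquad b_k=\frac{(2-3/d)^k-1}{d-3}.\tag{1.3}$$
Thus $2\log n$ iterations can be replaced by $\log_2d+O(1)$ iterations, and by no fewer. Linear statistics are already optimal. Quadratic statistics, such as outer products of estimated gradients, do not save a single step.

Structural adaptation was introduced for a single index by Hristache, Juditsky and Spokoiny (2001). Dalalyan, Juditsky and Spokoiny (2008) reached $m=4$, up to logarithmic factors, again with about $2\log n$ iterations. Xia, Tong, Li and Zhu (2002) proposed related iterative methods. For smooth random designs, Xia (2007) used bandwidths that reach their final values after a number of steps of order $d$. With a very smooth design density and link, average derivatives can be estimated at the rate $n^{-1/2}$ in one step [Härdle and Stoker (1989)]. Robinson (1988) and Cheng (2013) counted the Newton steps that suffice to improve a slow pilot estimate. All these results are upper bounds, and we know of no published lower bound on the number of steps needed to estimate an index space.

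Lower bounds on rounds of interaction are classical in computer science. We borrow the pointer chasing problem [see Nisan and Wigderson (1993)] and the strategy of eliminating one round at a time [Miltersen, Nisan, Safra and Wigderson (1998)]. For linear queries, see Price and Woodruff (2013), Canonne and Gur (2017), and Chakrabarti and Stoeckl (2021). Our queries are nonlinear and return exact real numbers, so we replace the usual counting of information by a geometric argument.

Section 2 explains the two bounds informally. Section 3 defines the class of procedures and an optimal member of it. The results are stated in Section 4 and discussed in Section 5. The proofs are in the two appendices.

## 2. Basic ideas

**2.1. What one step can gain.** A structure adaptive window has size $\rho h$ along $\mathscr I$ and size $h$ in the orthogonal directions. With the default parameters of HJPS, the design is assumed regular in windows with
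$$h=h(\rho):=(n\rho^3)^{-1/d}.\tag{2.1}$$
Note that $h(\rho)$ decreases in $\rho$, while $\rho h(\rho)$ and $\rho^2h(\rho)$ increase.

If $\mathscr I$ is known with accuracy $\delta$, one can take $\rho=\delta$. An average of local linear gradient estimates then has an error of order $h\delta^2+1/(h\sqrt n)$ orthogonally to $\mathscr I$. Minimizing over $h(\delta)\le h\le1$ suggests the sequence
$$\delta_0=1,\qquad \delta_s=\max\bigl\{h(\delta_{s-1})\delta_{s-1}^2,\ n^{-1/4}\delta_{s-1},\ n^{-1/2}\bigr\}.\tag{2.2}$$
We have $b_s=(2-3/d)b_{s-1}+1/d$, and $b_{s-1}\ge1/4$ implies $b_s\ge1/2$. Induction therefore gives $\delta_k=n^{-a_k}$.

**2.2. Why one step cannot gain more.** Take $m=1$ and the index $x_1+tx_2$. We let $t$ range over a finite tree of values, with successive digits of sizes $\delta_0,\delta_1,\dots,\delta_k$. For every candidate value, the design contains pairs of points that lie almost in one level set of the candidate index.

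If a candidate is wrong in its $s$th digit, its pairs are separated under the true index. A link with bounded curvature can then change the slope along these pairs by an amount of order $\delta_s$. This is the size of the next digit. The next digit is therefore recorded only by candidates whose earlier digits are correct, while the others display arbitrary numbers.

The statistician must follow a chain of pointers, each of which tells where to read the next one. We show that a few polynomials cannot follow more than one pointer per step.

## 3. Estimation procedures

**3.1. Procedures with $k$ steps.** A *$(k,N,D)$-procedure* with input $Y\in\mathbb R^n$ works as follows. At each of $k$ steps it selects $N$ real polynomials of degree at most $D$ and observes their values at $Y$. The selection is any measurable function of the previously observed values and of an independent random seed. So is the final estimate, which is a projector of rank $m$. The design and the test functions introduced below are known to the procedure. Computing time and the size of the coefficients are unrestricted.

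The class contains the following methods, stopped after $k$ iterations.

- Both algorithms of HJPS, and that of Dalalyan, Juditsky and Spokoiny (2008), with a fixed number $L$ of test functions. Here $N=dL$ and $D=1$.
- The iterated outer product of gradients, for any linear smoother whose metric is updated between steps. Here $N=d^2$ and $D=2$.
- The alternating least squares iterations of Xia, Tong, Li and Zhu (2002), whose normal equations are quadratic in $Y$.
- Gradient or Newton iterations for the residual sum of squares of a linear smoother.

**3.2. An optimal procedure.** Let $\psi_1,\dots,\psi_L$ be given test functions, with $L\ge m$ fixed. Put $X_{ij}=X_j-X_i$ and
$$\beta_\ell(\varphi)=\frac1n\sum_{i=1}^n\nabla\varphi(X_i)\psi_\ell(X_i).$$
Let $\mathscr B^*$ be the $d\times L$ matrix with columns $\beta_\ell(f)$, all of which lie in $\mathscr I$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

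For $0<\rho\le1$ and a projector $\Gamma$, set $P_\Gamma=I-\Gamma+\rho\Gamma$. Let $\mathscr F_\Gamma$ consist of the differentiable functions $\varphi$ such that, for all $i,j$,
$$|\varphi(X_j)-\varphi(X_i)-\nabla\varphi(X_i)^\top X_{ij}|\le|\Gamma X_{ij}|^2+\rho^2|X_{ij}|^2 .$$
For weights $w_1,\dots,w_n\in\mathbb R^d$, define the convex criterion
$$J_{\Gamma,\ell}(w)=\sup_{\varphi\in\mathscr F_\Gamma}\Bigl|P_\Gamma\Bigl(\sum_jw_j\varphi(X_j)-\beta_\ell(\varphi)\Bigr)\Bigr|+\Bigl(\sum_j|P_\Gamma w_j|^2\Bigr)^{1/2}.$$
It is lower semicontinuous and coercive, so it has a minimizer.

Start from any projector $\widehat\Pi_0$ of rank $m$. For $s=1,\dots,k$:

1. Set $\rho=\max(\delta_{s-1},n^{-1/4})$.
2. Round $\widehat\Pi_{s-1}$ to a nearest element $\Gamma$ of a fixed maximal $\rho$-separated set of projectors of rank $m$.
3. For each $\ell$, compute $\hat\beta_\ell=\sum_jw_jY_j$, where $w$ minimizes $J_{\Gamma,\ell}$.
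4. Let $\widehat\Pi_s$ project onto the $m$ leading left singular vectors of $\widehat{\mathscr B}=(\hat\beta_1,\dots,\hat\beta_L)$.

This is a $(k,dL,1)$-procedure. Step 2 is the discretization device of Le Cam (1960). Step 3 is minimax linear estimation over a convex class, as in Donoho (1994).

## 4. Main results

**4.1. Assumptions.** Fix a continuously differentiable nonincreasing kernel $K$ on $\mathbb R_+$, with $K(0)=1$ and $K=0$ on $[1,\infty)$. Let $A\ge1$ and $C_V$ be constants.

**Assumption 1 (Errors).** The $\varepsilon_i$ are independent $\mathscr N(0,\sigma^2)$ variables, with $\sigma>0$ fixed.

**Assumption 2 (Regression function).** The function $f$ satisfies (1.2), is twice differentiable, and $\|\nabla^2f\|\le A$.

**Assumption 3 (Test functions).** The $\psi_\ell$ are orthonormal for the empirical measure of the design, and $|\psi_\ell(X_i)|\le A$. The $m$ largest singular values of $\mathscr B^*$ lie in $[1/A,A]$.

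For $\rho\le1$ and a $d\times d$ matrix $U$, put
$$S_\rho=(I+\rho^{-2}\mathscr B^*\mathscr B^{*\top})^{1/2},\qquad Z_{ij}=\frac{S_\rho X_{ij}}{h(\rho)},\qquad K_{ij}=K(Z_{ij}^\top UZ_{ij}),$$
$$\bar K_i=\sum_jK_{ij},\qquad V_i=\sum_j\binom1{Z_{ij}}\binom1{Z_{ij}}^{\!\top}K_{ij}.$$
Let $\mathscr G$ be the set of numbers $1,e^{-1/6},e^{-2/6},\dots$ that are at least $n^{-1/3}$.

**Assumption 4 (Design).** For all $\rho\in\mathscr G$, all $U$ with $\|U-I\|\le1/2$ and all $i$, the matrix $V_i$ is invertible and $\bar K_i\|V_i^{-1}\|\le C_V$.

These are the conditions of Theorem 5.2 of HJPS, for the parameters in their Section 4. Their design assumption has a second part, which always holds (Lemma A.1). They also require $m\le3$. Our proofs work for every $m<d$, although Assumption 4 is restrictive when $m>3$.

Let $\mathscr M_n(A,C_V)$ be the set of triples (design, test functions, $f$) satisfying Assumptions 2–4. A sequence of estimates *attains the rate* $n^{-a}$ if, for all $A$ and $C_V$,
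$$\lim_{z\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathscr M_n(A,C_V)}\mathbf P\bigl(\|\widehat\Pi-\Pi^*\|>zn^{-a}\bigr)=0.\tag{4.1}$$
The theorem of HJPS gives a guarantee of this form with $a=1/2$.

**4.2. Accuracy after $k$ steps.**

**Theorem 4.1.** *Let Assumption 1 hold, $d\ge4$ and $1\le m<d$. For every $k\ge1$, the estimate $\widehat\Pi_k$ of Section 3.2 attains the rate $n^{-a_k}$.*

The procedure does not use $A$, $C_V$ or $\sigma$. Our main result is the converse.

**Theorem 4.2.** *Let Assumption 1 hold, $d\ge4$, $1\le m<d$ and $L\ge m$. There is $A_0=A_0(d,L)$ with the following property. For all $k,N,D\ge1$ there are constants $C_V$, $c>0$ and $n_0$ such that, for every $n\ge n_0$, one can choose a design and test functions for which every $(k,N,D)$-procedure satisfies*
$$\sup_f\ \mathbf P\bigl(\|\widehat\Pi-\Pi^*\|\ge c\,n^{-a_k}\bigr)\ge\frac13 .$$
*The supremum is over those $f$ for which the triple belongs to $\mathscr M_n(A_0,C_V)$. The constants $C_V,c,n_0$ depend only on $k,N,D,d,L,\sigma$ and $K$.*

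For $k=1$, this shows that the first-step rate $n^{-1/d}$ of HJPS is optimal among all one-step procedures of our class.

**4.3. The number of iterations.** By (1.3), $a_k=1/2$ exactly when $b_{k-1}\ge1/4$. The two theorems therefore give the following.

**Corollary 4.1.** *Under the conditions of Theorem 4.2, the rate $n^{-1/2}$ is attained by a sequence of $(k,N,D)$-procedures, for some fixed $N$ and $D$, if and only if*
$$k\ge k^*(d):=1+\left\lceil\frac{\log((d+1)/4)}{\log(2-3/d)}\right\rceil .$$

The table lists the exponents for four of the dimensions used in the simulations of HJPS.

| $d$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $k^*(d)$ |
|---|---|---|---|---|---|---|
| 4 | 0.250 | 0.5 | 0.5 | 0.5 | 0.5 | 2 |
| 10 | 0.100 | 0.270 | 0.5 | 0.5 | 0.5 | 3 |
| 20 | 0.050 | 0.143 | 0.314 | 0.5 | 0.5 | 4 |
| 50 | 0.020 | 0.059 | 0.134 | 0.280 | 0.5 | 5 |

**Remark 4.1.** The need for about $\log_2d$ steps is not caused by the particular relation (2.1). Suppose that Assumption 4 is strengthened to cover all pairs $\rho\in[n^{-1/3},1]$ and $h\in[n^{-1/d},1]$. Then Theorem 4.2 still holds with $b_k$ replaced by $(2^k-1)/d$ in (1.3). At least $\log_2(d+4)-1$ steps thus remain necessary. See the end of Section A.6.

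## 5. Conclusions and outlook

Under the design condition of HJPS, iteration is an unavoidable part of direct estimation. Each step roughly doubles the exponent of the error. No fixed number of polynomial statistics of fixed degree does better.

The lower bound has three limitations.

First, $N$ and $D$ are chosen before $C_V$. This matches the setting of HJPS, where one procedure with $N=dL$ works for every $C_V$. We make no claim about procedures whose number of statistics may depend on $C_V$, or may grow with $n$ while $C_V$ stays fixed.

Second, the unfavorable design is lacunary and has repeated points. The theorem does not say that $k^*(d)$ steps are needed for a sample from a fixed density.

Third, nonpolynomial statistics are not covered. Examples are the slice means of Li (1991) and the global minimizer of a least squares criterion.

It would be interesting to find the trade-off between $k$ and $N$ when $N$ grows with $n$.

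## Appendix A: Proofs

Constants $C$ and $c$ do not depend on $n$. In Sections A.1 and A.2, all bounds, including those in probability, are uniform over $\mathscr M_n(A,C_V)$.

### A.1. One-step improvement

**Lemma A.1.** *For every design, every $\rho$, every $U$ with $\|U-I\|\le1/2$ and every $j$,*
$$\sum_i\bar K_i^{-1}\mathbf 1\{Z_{ij}^\top UZ_{ij}\le1\}\le C(d,K).$$

*Proof.* The contributing points $S_\rho X_i/h(\rho)$ lie in a ball of radius $\sqrt2$. Split it into $C(d,K)$ cells, so small that the kernel weight between two points of one cell is at least $1/2$. If a cell holds $n'$ points, each of them has $\bar K_i\ge n'/2$. So each cell contributes at most 2. ∎

**Lemma A.2.** *Let $\rho=\max(\delta_{s-1},n^{-1/4})$. Then $\min_wJ_{\Pi^*,\ell}(w)\le C\delta_s$ and $\delta_s/\rho\le n^{-1/d}$.*

*Proof.* Put $H=\max\{h(\rho),n^{-1/4}/\rho\}$. From (2.1) and (2.2),
$$n^{-1/d}\le H\le1,\qquad n^{-1/4}\le\rho H\le n^{-1/d},\qquad \frac1{H\sqrt n}\le H\rho^2=\delta_s .$$
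This proves the second claim.

For $r\in\mathscr G$, form $Z_{ij}$, $K_{ij}$ and $V_i$ with $r$ in place of $\rho$ and with $U=I$. The local linear estimate of $\nabla\varphi(X_i)$ is $\sum_jc_{ij}\varphi(X_j)$, where $h(r)S_r^{-1}c_{ij}$ consists of the last $d$ coordinates of $V_i^{-1}\binom1{Z_{ij}}K_{ij}$. It is exact for affine $\varphi$, and
$$|S_r^{-1}c_{ij}|\le\frac{\sqrt2\,C_VK_{ij}}{h(r)\bar K_i}.$$

If $K_{ij}>0$, then $|X_{ij}|\le h(r)$ and $|\Pi^*X_{ij}|\le Arh(r)$. For $\varphi\in\mathscr F_{\Pi^*}$, the Taylor remainder is then at most $Ch(r)^2(r^2+\rho^2)$. Hence the weights $w_j^r=n^{-1}\sum_i\psi_\ell(X_i)c_{ij}$ satisfy
$$\Bigl|S_r^{-1}\Bigl(\sum_jw_j^r\varphi(X_j)-\beta_\ell(\varphi)\Bigr)\Bigr|\le Ch(r)(r^2+\rho^2),\qquad |S_r^{-1}w_j^r|\le\frac C{nh(r)}.$$
The second bound uses Lemma A.1.

The grid $\mathscr G$ has a constant ratio, so it contains $r_1$ and $r_2$ with $h(r_1)\asymp H$ and $r_2h(r_2)\asymp\rho H$. Since $H\ge h(\rho)$, we have $r_1\le C\rho$ and $r_2\ge c\rho$. Take
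$$w_j=(I-\Pi^*)w_j^{r_1}+\Pi^*w_j^{r_2}.$$
For every vector $x$, $|(I-\Pi^*)x|\le|S_r^{-1}x|$ and $|\Pi^*x|\le2Ar^{-1}|S_r^{-1}x|$. Therefore
$$J_{\Pi^*,\ell}(w)\le C\Bigl(H\rho^2+\frac1{H\sqrt n}\Bigr)+\frac{C\rho}{r_2}\Bigl(h(r_2)r_2^2+\frac1{h(r_2)\sqrt n}\Bigr)\le C\delta_s.\qquad∎$$

### A.2. Proof of Theorem 4.1

We show by induction that $\|\widehat\Pi_s-\Pi^*\|=O_P(\delta_s)$. The case $s=0$ is trivial.

Fix $z\ge1$. On the event $\|\widehat\Pi_{s-1}-\Pi^*\|\le z\delta_{s-1}$, the rounded projector satisfies $\|\Gamma-\Pi^*\|\le(z+1)\rho$. By a volume comparison, at most $(2z+3)^{d^2}$ elements of the separated set have this property. Fix one of them. The corresponding weights are then nonrandom.

The norms $|P_\Gamma x|$ and $|P_{\Pi^*}x|$ are both at least $\rho|x|$, and they differ by at most $(z+1)\rho|x|$. They are thus equivalent up to a factor $C(z)$. The same holds for the quadratic forms defining $\mathscr F_\Gamma$ and $\mathscr F_{\Pi^*}$, and hence for $J_{\Gamma,\ell}$ and $J_{\Pi^*,\ell}$. Since $f/A\in\mathscr F_{\Pi^*}$, Lemma A.2 gives
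$$\mathbf E|P_{\Pi^*}(\hat\beta_\ell-\beta_\ell(f))|\le(A+\sigma)J_{\Pi^*,\ell}(w)\le C(z)\delta_s .$$

Apply Markov's inequality, sum over $\ell$ and over the possible $\Gamma$, and use the induction hypothesis. This yields $\|P_{\Pi^*}(\widehat{\mathscr B}-\mathscr B^*)\|=O_P(\delta_s)$. Consequently,
$$\|(I-\Pi^*)\widehat{\mathscr B}\|=O_P(\delta_s),\qquad\|\widehat{\mathscr B}-\mathscr B^*\|=O_P(\delta_s/\rho)=o_P(1).$$
With probability tending to one, the $m$th singular value of $\widehat{\mathscr B}$ is therefore at least $1/(2A)$. In that case
$$\|\widehat\Pi_s-\Pi^*\|=\|(I-\Pi^*)\widehat\Pi_s\|\le2A\|(I-\Pi^*)\widehat{\mathscr B}\|.\qquad∎$$

### A.3. An unfavorable design

Given integers $M_1,\dots,M_{k+1}$, a *word* of length $s$ is a sequence $c_1\dots c_s$ of integers with $1\le c_j\le M_j$. A word of length $k+1$ is a *leaf*. Consider a real array $v=(v_c)$ indexed by the words of lengths $0,\dots,k$. It *points to* the leaf $p$ if
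$$v_{p_1\dots p_s}=p_{s+1},\qquad s=0,\dots,k.$$
The next statement is proved in Appendix B.

**Proposition A.1.** *Let $k\ge0$, $N,D\ge1$ and $0<\epsilon<1/2$. There are a number $\Lambda$, integers $M_1,\dots,M_{k+1}\le\Lambda$, and a random array $v$ with $|v_c|\le\Lambda$ pointing to a random leaf $p$, such that the following holds. Every $(k,N,D)$-procedure with input $v$, whose output is a leaf, fails to identify $p$ with probability at least $1/2-\epsilon$.*

Fix these objects for $\epsilon=1/10$. Number the leaves $\omega$ by $\nu(\omega)=1,\dots,\nu_0$, and set
$$R=\max(256\Lambda,1/c_0),\qquad Q=R^{\nu_0+d}.$$
The constant $c_0\in(0,1)$ depends only on $d$, $L$ and $K$. It is specified in Section A.5.

*The candidate directions.* Let $\kappa_0=1/Q$. Choose positive constants $\kappa_1,\dots,\kappa_k$ successively, so small that
$$\kappa_s\le\kappa_{s-1}/Q^2,\qquad16\Lambda Q^{12}\kappa_s\le\kappa_{s-1}^2/18,\qquad8\Lambda\nu_0\kappa_s\le\sigma/10.\tag{A.1}$$
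For $s=0,\dots,k$, let $\Delta_{s+1}$ be the largest integer power of $Q$ not exceeding $\kappa_s\delta_s$. Then $\Delta_{s+1}\le\Delta_s/Q$ for $s\ge1$. Put
$$t_\omega=\sum_{s=1}^{k+1}\omega_s\Delta_s\in(0,1).$$
If $\omega$ and $p$ first differ at position $s$, then
$$\tfrac34\Delta_s\le|t_\omega-t_p|\le\Lambda\Delta_s.\tag{A.2}$$

*The design.* Let $q=\lceil(3d)^{-1}\log_Qn\rceil+2$. For $u=0,\dots,q$, set
$$\lambda_{\omega,u}=R^{-\nu(\omega)}Q^{-3u},\qquad r_u=\tfrac1{16}Q^{-d(q-u)}.$$
Since $Q^6\le Q^{3q}n^{-1/d}\le Q^9$, we have
$$Q^6\le h(r_u)/\lambda_{\omega,u}\le Q^{10}.\tag{A.3}$$
With $e_1,\dots,e_d$ the coordinate vectors, we use two kinds of *generators*:

- the axial generators $\frac12Q^{-u}e_j$, for $j\ne2$ and $0\le u\le\lceil\log_Qn\rceil$;
- the tilted generators $y_{\omega,u}=\lambda_{\omega,u}\{(r_u-t_\omega)e_1+e_2\}$, for all leaves $\omega$ and $0\le u\le q$.

A *vertex* is a sum $x=\sum_y\chi_yy$ over the generators, with digits $\chi_y\in\{0,1\}$. All vertices lie in $[-1,1]^d$. There are at most $\log_Rn+C$ generators, so there are fewer than $n$ vertices when $n$ is large. The design consists of the vertices, each repeated $\mu$ or $\mu+1$ times for some $\mu\ge1$, so that there are $n$ points in all. It does not depend on $v$ or $p$.

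Write $\pi(x)=x_1+t_px_2$. Call a finite family of numbers *lacunary* if the absolute values of any two nonzero members differ by a factor of at least 4. A sum of such numbers with signs $\pm1$ has an absolute value between $2/3$ and $4/3$ of that of its largest term.

**Lemma A.3.** *For every $p$, each of the functionals $\pi,x_2,\dots,x_d$ takes a lacunary family of values on the generators. If $\omega$ and $p$ first differ at position $s$, then*
$$|\pi(y_{\omega,u})|\ge\tfrac12\lambda_{\omega,u}\max(\Delta_s,r_u).\tag{A.4}$$

*Proof.* Only $\pi$ needs an argument. We have $\pi(y_{\omega,u})=\lambda_{\omega,u}(r_u+t_p-t_\omega)$. As $16r_u$ and $\Delta_s$ are powers of $Q$, there are two cases.

(a) Suppose that $\omega\ne p$ and $16r_u\le\Delta_s$. By (A.2),
$$|\pi(y_{\omega,u})|=gR^{-\nu(\omega)}Q^{-3u}\Delta_s\quad\text{with }g\in[1/2,2\Lambda].$$

(b) Suppose that $\omega=p$ or $16r_u\ge Q\Delta_s$. Then $|t_p-t_\omega|\le r_u/2$, so
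$$|\pi(y_{\omega,u})|=gR^{-\nu(\omega)}Q^{-3u-d(q-u)}\quad\text{with }g\in[1/32,3/32].$$

Both cases give (A.4). The axial generators along $e_1$ have values of the same form, with $\nu=0$, $g=1/2$ and distinct powers of $Q$. The other axial generators have $\pi=0$.

Two values that differ in $\nu$ or in the power of $Q$ have a ratio of at least $R/(64\Lambda)\ge4$. For a fixed $\omega$, the power of $Q$ determines $u$ within each case, because $d\ne3$. Any remaining pair thus has one member in each case, and its ratio is at least $16/3$. ∎

In particular, different choices of digits give different vertices. So $\chi_y$ is a function on the design.

### A.4. The regression functions

For each leaf $\omega$, define
$$\tau_\omega(v)=\sum_{s=0}^kv_{\omega_1\dots\omega_s}\Delta_{s+1}.$$
Let $f_0(x)=\frac12\sum_{j=3}^{m+1}x_j^2$, which is zero if $m=1$. On the vertices, put
$$\tilde f_v(x)=x_1+f_0(x)+\sum_{\omega,u}\chi_{y_{\omega,u}}(x)\,\lambda_{\omega,u}\,\tau_\omega(v).\tag{A.5}$$
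This expression is *affine in $v$*, and its coefficients do not involve $p$.

**Lemma A.4.** *Let $v$ point to $p$, with $|v_c|\le\Lambda$. There is a function $\phi\in C^2(\mathbb R)$ with $|\phi''|\le1$ such that $f_v=\pi+\phi\circ\pi+f_0$ satisfies, for all $i$,*
$$\phi'(\pi(X_i))=0,\qquad|f_v(X_i)-\tilde f_v(X_i)|\le\frac{\sigma}{10\sqrt n}.$$

*Proof.* For $y=y_{\omega,u}$, let $\eta_y=\lambda_{\omega,u}(\tau_\omega(v)-t_p)$. For axial generators, let $\eta_y=0$. Then
$$\tilde f_v=\pi+f_0+\sum_y\chi_y\eta_y .$$
If $\omega$ and $p$ agree in their first $k$ positions, then $\eta_y=0$. Otherwise, let $s\le k$ be the first position at which they differ. The terms with $\Delta_1,\dots,\Delta_s$ in $\tau_\omega(v)$ and $t_p$ coincide. Writing $\lambda=\lambda_{\omega,u}$, we get
$$|\eta_y|\le4\Lambda\lambda\Delta_{s+1}\le4\Lambda\kappa_s\lambda\delta_s.\tag{A.6}$$
Call such a generator *short* if $\lambda\delta_s\le n^{-1/2}$, and *long* otherwise. For each $\omega$, the numbers $\lambda_{\omega,u}$ form a geometric sequence. So (A.1) and (A.6) give
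$$\sum_{y\text{ short}}|\eta_y|\le\frac\sigma{10\sqrt n}.\tag{A.7}$$

Let $y$ be long, and put $\varrho=\max(\delta_{s-1},r_u)$. We claim that
$$\lambda\delta_s\le Q^{10}\lambda^2\varrho^2 .$$
Since $\lambda\le1$, we have $\delta_s>n^{-1/2}$, which leaves two possibilities in (2.2).

- If $\delta_s=n^{-1/4}\delta_{s-1}$, then $\lambda\delta_{s-1}>n^{-1/4}$. Hence $\lambda\delta_s\le(\lambda\delta_{s-1})^2$.
- If $\delta_s=h(\delta_{s-1})\delta_{s-1}^2$, then monotonicity and (A.3) give $\delta_s\le h(\varrho)\varrho^2\le h(r_u)\varrho^2\le Q^{10}\lambda\varrho^2$.

This proves the claim. By (A.4), $|\pi(y)|\ge\kappa_{s-1}\lambda\varrho/(2Q)$. Together with (A.6) and (A.1), we obtain
$$|\eta_y|\le\pi(y)^2/18\qquad\text{for every long }y.$$

Let $F=\sum_{y\text{ long}}\chi_y\eta_y$. For two vertices $x$ and $x'$, let $\bar\pi$ be the largest $|\pi(y)|$ among the generators in which they differ. By lacunarity,
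$$|F(x)-F(x')|\le\frac1{18}\cdot\frac{16}{15}\,\bar\pi^2\le\frac16|\pi(x)-\pi(x')|^2 .$$
Thus $\phi(\pi(x))=F(x)$ defines $\phi$ consistently on the projected vertices. Between consecutive projected vertices $z_0<z_1$, set
$$\phi(z)=\phi(z_0)+\{\phi(z_1)-\phi(z_0)\}\,W\Bigl(\frac{z-z_0}{z_1-z_0}\Bigr),\qquad W(z)=6z^5-15z^4+10z^3.$$
Extend $\phi$ by constants beyond the extreme points. The first two derivatives of $W$ vanish at 0 and 1, and $|W''|\le6$ on $[0,1]$. So $\phi$ has the required smoothness, and (A.7) gives the last assertion. ∎

The function $f_v$ has $\|\nabla^2f_v\|\le2$. Its index space is spanned by $\theta=e_1+t_pe_2$ and $e_3,\dots,e_{m+1}$. Denote the corresponding projector by $\Pi_p$.

### A.5. Verification of the assumptions

*Test functions.* Let $\xi(x)\in\mathbb R^L$ list $1,x_3,\dots,x_{m+1}$, followed by the digits of $L-m$ axial generators along $e_1$. Under the uniform law on the vertices, the nonconstant entries are independent, bounded by 1, and have variance at least $1/16$. The empirical measure is at least half of this law. Hence the eigenvalues of $\Sigma=n^{-1}\sum_i\xi(X_i)\xi(X_i)^\top$ lie between positive constants depending only on $L$.

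Take $(\psi_1,\dots,\psi_L)^\top=\Sigma^{-1/2}\xi$. By Lemma A.4,
$$\nabla f_v(X_i)=E\xi(X_i),\qquad E=(\theta,e_3,\dots,e_{m+1},0,\dots,0).$$
So $\mathscr B^*=E\Sigma^{1/2}$, and Assumptions 2 and 3 hold with some $A_0=A_0(d,L)$.

*Design.* Fix $\rho\in[n^{-1/3},1]$, $h=h(\rho)$ and $\|U-I\|\le1/2$. Introduce the coordinates
$$\zeta(x)=\Bigl(\frac{\pi(x)}{\rho h},\ \frac{x_2}h,\ \frac{x_3}{\rho h},\dots,\frac{x_{m+1}}{\rho h},\ \frac{x_{m+2}}h,\dots,\frac{x_d}h\Bigr).$$
The norms $|\zeta(x)|$ and $|S_\rho x|/h$ are equivalent, with constants depending only on $A_0$. Hence there are $c_0<1<C_0$, depending only on $d$, $L$ and $K$, such that
$$K_{ij}\ge\tfrac12\ \text{ if }|\zeta(X_{ij})|_\infty\le2c_0,\qquad K_{ij}=0\ \text{ if }|\zeta(X_{ij})|_\infty>C_0 .$$
This fixes the constant $c_0$ of Section A.3.

Call a generator *inner* if $|\zeta(y)|_\infty\le c_0$, and *outer* if $|\zeta(y)|_\infty>2C_0$. Lemma A.3 has three consequences.

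- At most $d\{1+\log_4(2C_0/c_0)\}$ generators are neither inner nor outer.
- A vertex that differs from $X_i$ in an outer generator has weight zero.
- A vertex that differs from $X_i$ only in inner generators has weight at least $1/2$.

If there are $g$ inner generators, it follows that
$$\bar K_i\le C\mu2^g,\qquad V_i\succeq\frac{\mu2^g}2\,\mathbf E\binom1Z\binom1Z^{\!\top}.\tag{A.8}$$
Here $Z=S_\rho(x-X_i)/h$, and $x$ is obtained from $X_i$ by replacing its inner digits with independent fair bits. The vector $Z$ is bounded, and the covariance matrix of $\zeta(x)$ is $\frac14\sum_{y\text{ inner}}\zeta(y)\zeta(y)^\top$. If this matrix is at least $cI$, then the moment matrix in (A.8) is bounded below, and Assumption 4 follows.

It remains to find $d$ suitable inner generators. Both $h$ and $\rho h$ lie in $[n^{-1/3},1]$. So, for large $n$ and each $j\ne2$, some axial generator has $\zeta(y)=\alpha e_j$ with $c_0/Q\le\alpha\le c_0$.

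Next, take the largest $\lambda_{p,u}$ not exceeding $c_0h$. It exists because $\lambda_{p,q}\le Q^{-6}n^{-1/d}$, and it is at least $c_0h/Q^3$. By (A.3), $h(r_u)\ge Q^3c_0h\ge h$, so $r_u\le\rho$. Therefore
$$|\pi(y_{p,u})|=\lambda_{p,u}r_u\le c_0\rho h,$$
and $y_{p,u}$ is inner.

In the coordinates $\zeta$, these $d$ generators form a triangular matrix with entries bounded by 1 and diagonal entries at least $c_0/Q^3$. Thus Assumption 4 holds, with $C_V$ independent of $n$, $v$ and $p$.

### A.6. Proof of Theorem 4.2

Take any $(k,N,D)$-procedure. Draw $(v,p)$ as in Proposition A.1, independently of the errors. Run the procedure on $\tilde Y_i=\tilde f_v(X_i)+\varepsilon_i$, and let $\hat p$ minimize $\|\widehat\Pi-\Pi_\omega\|$ over the leaves $\omega$.

Regard the errors as part of the random seed. By (A.5), each statistic is then a polynomial in $v$ of degree at most $D$. So Proposition A.1 gives $\mathbf P(\hat p\ne p)\ge2/5$.

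By (A.2), distinct leaves satisfy
$$\|\Pi_\omega-\Pi_p\|=\frac{|t_\omega-t_p|}{\sqrt{(1+t_\omega^2)(1+t_p^2)}}\ge\frac{\Delta_{k+1}}3 .$$
Hence $\|\widehat\Pi-\Pi_p\|\ge\Delta_{k+1}/6$ with probability at least $2/5$.

Now replace $\tilde f_v$ by $f_v$. By Lemma A.4, the mean vector moves by at most $\sigma/10$ in Euclidean norm. The law of the data therefore changes by at most $1/20$ in total variation, and the probability above remains larger than $1/3$. Every $f_v$ is admissible by Section A.5, and $\Delta_{k+1}\ge\kappa_kn^{-a_k}/Q$. The theorem follows with $c=\kappa_k/(6Q)$. ∎

For Remark 4.1, set all $r_u=0$ and replace $h(\delta_{s-1})$ by $n^{-1/d}$ in (2.2). Then $\pi(y_{p,u})=0$, and all other tilted generators fall under case (a) of Lemma A.3. In Lemma A.4, use $\lambda_{\omega,u}\ge Q^{-10}n^{-1/d}$ in place of (A.3). Section A.5 now applies to every pair $(\rho,h)$ in the remark, since $r_u\le\rho$ trivially and $\rho h\ge n^{-7/12}$. The rest is unchanged.

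## Appendix B: Polynomial statistics and pointers

The following lemma says that a small change in one block of variables can usually be hidden from a polynomial map. It is enough to move a few of the other variables, and the move nearly preserves their distribution.

**Lemma B.1.** *Given integers $N_1,D,M,r\ge1$ and $\gamma\in(0,1)$, there is $\alpha_0>0$ with the following property. Let $G:(\mathbb R^r)^M\to\mathbb R^{N_1}$ be any polynomial map of degree at most $D$. For a block $c$, write its argument as $(o,\alpha)$, where $\alpha\in\mathbb R^r$ is block $c$. Let $o$ be uniform on $[-1,1]^{(M-1)r}$.*

*For all but at most $N_1D$ blocks $c$, there are a set $\mathscr O$ with $\mathbf P(o\in\mathscr O)\ge1-\gamma$, a set $\mathcal I$ of at most $N_1$ coordinates of $o$, and maps $T_\alpha:\mathscr O\to[-1,1]^{(M-1)r}$ for $|\alpha|\le\alpha_0$, such that:*

1. *$T_\alpha$ changes only the coordinates in $\mathcal I$, and $G(T_\alpha o,\alpha)=G(o,0)$;*
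2. *$\mathbf P(o\in\mathscr O,\ T_\alpha o\in\mathcal E)\le\mathbf P(o\in\mathcal E)/(1-\gamma)$ for every Borel set $\mathcal E$;*
3. *$T_\alpha o$ is a measurable function of $o$ and of the coefficients of the polynomial map $(z,t)\mapsto G(o+z,t\alpha)$, where $z\in\mathbb R^{\mathcal I}$ and $t\in\mathbb R$.*

*Proof.* Let $s\le N_1$ be the maximal rank of the Jacobian matrix of $G$. If $s=0$, take $T_\alpha$ to be the identity.

Otherwise, consider all $s\times s$ minors of this matrix. They are polynomials of degree at most $s(D-1)$. Among all their coefficients, choose one of largest absolute value, and divide every minor by it. Let $\Phi$ be the normalized minor containing this coefficient, with row set $\mathcal J$ and column set $\mathcal I$.

Exclude the blocks that contain a variable of $\mathcal I$ or a variable of the chosen monomial. There are at most $sD\le N_1D$ of them. Fix any other block $c$. The largest absolute coefficient of $o\mapsto\Phi(o,0)$ is then 1.

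Polynomials with this normalization and degree at most $N_1D$ form a compact set, and each of them vanishes only on a null set. So there is $\tau>0$, independent of $G$, such that
$$\mathscr O=\{o:\ |o|_\infty<1-\tau,\ |\Phi(o,0)|>\tau\}$$
has probability at least $1-\gamma$.

Starting from $o(0)\in\mathscr O$, move the coordinates in $\mathcal I$ according to
$$\frac{d\,o_{\mathcal I}}{dt}=-(\partial_{\mathcal I}G_{\mathcal J})^{-1}(\partial_cG_{\mathcal J})\,\alpha,\qquad0\le t\le1,\tag{B.1}$$
where the derivatives are evaluated at $(o(t),t\alpha)$. By Cramer's rule, each entry of $(\partial_{\mathcal I}G_{\mathcal J})^{-1}\partial_cG_{\mathcal J}$ is, up to sign, a normalized minor divided by $\Phi$.

All normalized minors have coefficients bounded by 1. Hence $\Phi$ is $C$-Lipschitz on the cube. Moreover, on the part of the cube where $|\Phi|>\tau/2$, the right side of (B.1) and its first derivatives are bounded by $C|\alpha|$. Here $C$ does not depend on $G$.

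For a sufficiently small $\alpha_0$, the solution therefore stays in this region up to time 1. Put $T_\alpha o(0)=o(1)$. This map is injective, by uniqueness of solutions. By Liouville's formula, its Jacobian determinant is at least $e^{-C|\alpha|}\ge1-\gamma$. A change of variables gives property 2.

By (B.1), $G_{\mathcal J}$ is constant along the path $(o(t),t\alpha)$. Wherever $\Phi\ne0$, the rows $\mathcal J$ span all rows of the Jacobian matrix, because its rank never exceeds $s$. So the whole of $G$ is constant along the path, which is property 1.

Finally, let $H(z,t)=G_{\mathcal J}(o(0)+z,t\alpha)$. Equation (B.1) reads $\dot z=-(\partial_zH)^{-1}\partial_tH$ with $z(0)=0$. This gives property 3. ∎

**Proof of Proposition A.1.** We use induction on $k$, simultaneously for all $N$ and $\epsilon$. For $k=0$, let $v_\emptyset=p_1$ be uniform on $\{1,2\}$. A procedure with no steps fails with probability $1/2$.

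Let $k\ge1$, and set
$$N_1=N(D+1),\qquad N'=(N_1+N)(D+1)^{N_1+1},\qquad\gamma=\epsilon/4,\qquad M=\lceil N_1D/\gamma\rceil .$$
Let $(v',p')$ be given by the induction hypothesis for $(k-1,N',D,\epsilon/2)$, with $v'\in\mathbb R^r$ and with bound $\Lambda'$. Take $\alpha_0$ from Lemma B.1. Choose $\Lambda\ge\max(M,\Lambda')$ so large that $|v'|/\Lambda\le\alpha_0$ always holds.

*The array.* Let $p_1$ be uniform on $\{1,\dots,M\}$, independently of $v'$, and put $v_\emptyset=p_1$. The remaining entries form $M$ blocks, according to the first letter of the word. Block $p_1$ equals $v'$. The other blocks are independent and uniform on $[-\Lambda,\Lambda]^r$. This array points to the leaf $p_1p'$.

Let $x$ be the vector of the $M$ blocks divided by $\Lambda$. We regard the input as $(p_1,x)$, which does not change any degrees. Given $p_1=c$, we have $x=(o,\alpha)$, where $\alpha=v'/\Lambda$ and $o$ is uniform and independent of $\alpha$.

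*Choice of a block.* Consider a $(k,N,D)$-procedure with failure probability $e$. By conditioning on the seed, we may assume that it is deterministic. Expand each polynomial of its first step in powers of $p_1$. The coefficients form a map $G(x)$ with $N_1$ components of degree at most $D$. The values observed at the first step are determined by $p_1$ and $G(x)$.

Lemma B.1 excludes at most a fraction $\gamma$ of the blocks. Hence there is a block $c$ to which the lemma applies and for which the failure probability, given $p_1=c$, is at most $e/(1-\gamma)$.

*Removal of the first step.* We construct a $(k-1,N',D)$-procedure with input $v'$. It draws $o$ uniformly, and answers arbitrarily if $o\notin\mathscr O$. Otherwise it simulates the given procedure on the input $(c,T_\alpha o,\alpha)$.

By property 1, the values at the first step are determined by $c$ and $G(o,0)$. They are thus known without looking at $\alpha$. If $k=1$, the simulation is complete.

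If $k\ge2$, these values determine the polynomials $G'$ of the second step. At its own first step, the new procedure asks for all coefficients of
$$(z,t)\mapsto G(o+z,t\alpha)\qquad\text{and}\qquad z\mapsto G'(c,o+z,\alpha),\qquad z\in\mathbb R^{\mathcal I}.$$
There are at most $N'$ coefficients, and each is a polynomial in $v'$ of degree at most $D$. By property 3, the first group determines $T_\alpha o$. The second group then determines $G'(c,T_\alpha o,\alpha)$.

From this point on $T_\alpha o$ is known. Each later step of the given procedure is therefore one step with $N$ polynomials in $v'$. The new procedure outputs the simulated answer without its first letter, and it has used $k-1$ steps.

Apply property 2 conditionally on $v'$, with $\mathcal E$ the set of those $o$ for which the given procedure fails on $(c,o,\alpha)$. The new procedure fails with probability at most $\gamma+e/(1-\gamma)^2$. By the induction hypothesis, this number is at least $1/2-\epsilon/2$. Hence
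$$e\ge(1-\gamma)^2\Bigl(\frac12-\frac\epsilon2-\gamma\Bigr)\ge\frac12-\frac\epsilon2-2\gamma=\frac12-\epsilon.\qquad∎$$
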